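# Exponential Convergence of Randomized Neural Networks for Geometric Flows and Partial Differential Equations on Evolving Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized neural network (RaNN) can represent an evolving surface through a flow map learned on the whole time interval. This strategy has so far been used for prescribed motion and without error analysis. In this work, we prove that it converges exponentially in a power of the width, and we extend it to every analytic parabolic geometric evolution law. Examples include mean curvature flow coupled to surface diffusion and Willmore flow coupled to a phase field. For second-order problems on two-dimensional surfaces, $M$ random tanh features, $O(M)$ collocation points and $O(M^3\log M)$ operations give the error $\exp(-cM^{2/9})$. Only linear least-squares problems are solved. The exponent $2/9$ is sharp, because of a layer at the initial time. A logarithmic time input improves the error to $\exp(-cM^{1/3}/\log M)$, which is optimal among linear trial spaces up to the logarithm.

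## 1 Introduction

Models of membranes, droplets and growing tissue lead to partial differential equations (PDEs) on moving surfaces. Often the motion is itself unknown and depends on the curvature and on the solution of the PDE.

The established convergence theory concerns evolving surface finite elements. It starts with Dziuk and Elliott [8] for prescribed motion. Kovács, Li and Lubich treated mean curvature flow [9], its coupling to diffusion [10], and Willmore flow [11]. These estimates are algebraic in the mesh size, so the guaranteed cost of accuracy $\epsilon$ is a power of $1/\epsilon$.

Neural methods replace the moving mesh by a network for the flow map [7]. Sun and Wang [1] use RaNNs for this purpose: the hidden parameters are drawn once, and only the output weights are fitted. They learn the flow map of a given velocity and then solve an advection–diffusion equation on the learned surface, with high observed accuracy. Their analysis covers a stationary problem on a static surface. They list coupled motion and phase-field models as future work.

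Later estimates for randomized networks on surfaces are algebraic and concern linear elliptic equations on static surfaces [2, 3]. On Euclidean domains, optimal Sobolev rates [6] and spectral rates [4, 5] are known for approximation and for linear problems. We know of no error bound for the flow-map method. Nor do we know of any discretization of curvature-driven flows of general closed surfaces with a proved cost polynomial in $\log(1/\epsilon)$.

In this work, we provide both. We assume only that the data are analytic and that a smooth solution exists on $[0,T]$. For second-order problems on surfaces in $\mathbb R^3$, the results are as follows.

1. An explicit sequence of linear least-squares problems computes the coupled evolution with error $\exp(-cM^{2/9})$. A logarithmic time input gives $\exp(-cM^{1/3}/\log M)$, so accuracy $\epsilon$ costs $(\log(1/\epsilon))^{9+o(1)}$ operations (Theorem 4.11).
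2. The two-stage method of [1], with a small ridge term, has error $\exp(-cM^{2/9})$, including the error of the learned geometry (Theorem 4.12).
3. With the usual time input, no choice of output weights improves the exponent $2/9$, even for the heat equation. No linear trial space improves the exponent $1/3$ (Theorem 4.13).

The gap between the two exponents has a classical source. As in Kovalevskaya's example, analytic data do not make a parabolic solution analytic in time at $t=0$. Tests with manufactured analytic solutions cannot detect this.

Several ideas are borrowed. Obtaining nonlinear convergence from linearized stability and high-order consistency goes back to Strang [12]. The regularity proof uses Angenent's parameter trick [13, 14] and Nagumo's norms [15]. The logarithmic time input is an analogue of geometric time meshes [16]. The approximation argument combines Mhaskar's differentiation in the weights [17] with propagation of smallness [18] and the $\varepsilon$-net theorem [19].

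Section 2 fixes the networks. Section 3 states the problems and the methods. Section 4 contains the analysis, and Section 5 summarizes the results and their limits.

## 2 Randomized Neural Networks

Let $\Gamma_0\subset\mathbb R^n$ be a closed, connected, real-analytic submanifold of dimension $d\ge1$. Put $\mathcal M=[0,1]\times\Gamma_0$, with points $z=(\tau,p)$. As in [1], a network of width $M$ is
$$W=\sum_{j=1}^M c_j\psi_{\theta_j},\qquad \psi_\theta(z)=\tanh\big(w\cdot(z-B)\big).$$
The parameters $\theta_j=(w_j,B_j)$ are independent and uniform on
$$\Theta=[-r_t,r_t]\times[-r_x,r_x]^n\times\widetilde D .$$
The bandwidths $r_t,r_x>0$ and the nondegenerate box $\widetilde D\subset\mathbb R^{1+n}$ are arbitrary and do not depend on $M$. The components of a vector-valued network may share their features or draw them separately.

Throughout,
$$K=M^{1/(d+1)},$$
$M$ is sufficiently large, and $c,C$ are positive constants independent of $M$. For a polynomial $P$, the sum of the moduli of its coefficients is $|P|_1$. Functions on $\Gamma_0$ are extended by the nearest-point projection, which is analytic. We write $\Gamma^\delta$ for the $\delta$-neighborhood of $\Gamma_0$ in $\mathbb C^n$.

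For every compact $E\subset\mathbb R^{1+n}$, the function $\psi_\theta(z)$ is holomorphic and bounded on a complex neighborhood of $\Theta\times E$.

## 3 RaNN methods for PDEs on evolving surfaces

### 3.1 Evolution laws

The unknown is $U=(X,u):[0,T]\times\Gamma_0\to\mathbb R^n\times\mathbb R^l$. Here $X$ is the flow map, and $u$ collects the surface quantities pulled back to $\Gamma_0$. Thus $\partial_tu$ is the material derivative. We consider
$$\partial_tU=\mathcal N(t,U),\qquad U(0)=U_0. \tag{3.1}$$

**Standing assumptions.** In analytic charts, $\mathcal N(t,U)(p)$ is an analytic function of $t$, $p$ and the derivatives $\partial^\alpha U(p)$ with $|\alpha|\le2m$, defined on an open set. Here $m\ge1$. The datum $U_0$ is analytic. Problem (3.1) has a $C^\infty$ solution on $[0,T]$, and each $U(t)$ is an embedding. We write $\mathcal N'$ for the linearization in $U$, and we assume one of the following.

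**(G) Parabolic geometric law.** We have $\mathcal N(t,V\circ\varphi)=\mathcal N(t,V)\circ\varphi$ for all diffeomorphisms $\varphi$ isotopic to the identity. By (4.1) below, the principal symbol of $\mathcal N'(t,U)$ then vanishes on $\operatorname{im}dU$, so it acts on $\mathbb R^{n+l}/\operatorname{im}dU$. We require its eigenvalues on this quotient to have negative real parts for all nonzero covectors.

**(P) Prescribed motion.** We have $n=d+1$, $m=1$, $X(0,p)=p$ and
$$\partial_tX=v(t,X),\qquad \partial_tu+u\,\nabla_\Gamma\cdot v-\Delta_\Gamma u=f(t,X), \tag{3.2}$$
where $v$ and $f$ are analytic near the space–time surface. This is the problem treated in [1].

**Example 3.1 (Coupled flows).** On a hypersurface, let $\nu$ be the unit normal and $H=\nabla_\Gamma\cdot\nu$. For analytic $g$ and $f$, consider
$$\partial_tX=V\nu,\qquad V=-H+g(u),\qquad \partial_tu+uVH=\Delta_\Gamma u+f(u,\nabla_\Gamma u).$$
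In the basis $(\nu,0),(0,1)$ of the quotient, the symbol is triangular with diagonal entries $-|\xi|^2$. Hence (G) holds with $m=1$.

Willmore flow and surface diffusion flow have $V=\Delta_\Gamma H+$ lower-order terms. They may be forced by $g(u,\nabla_\Gamma u)$ and coupled to the Cahn–Hilliard equation
$$\partial_tu+uVH=\Delta_\Gamma(-\Delta_\Gamma u+u^3-u).$$
The symbol is again triangular, now with diagonal entries $-|\xi|^4$. Hence (G) holds with $m=2$.

### 3.2 RaNN methods for coupled surface evolution

The network input $\tau\in[0,1]$ is related to physical time by a *clock* $t=\kappa(\tau)$. We use two clocks, each with its own rate function $\Lambda$:
$$\begin{aligned}
&\text{linear:} &&\kappa(\tau)=T\tau, &&\Lambda(K)=K^{2/(2m+1)};\\
&\text{logarithmic:} &&\kappa(\tau)=T\,\frac{K^{2m\tau}-1}{K^{2m}-1}, &&\Lambda(K)=K/\log K.
\end{aligned}$$
For $0\le s\le1$, the function $U_s(\tau)=U(s\kappa(\tau))$ solves
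$$\partial_\tau U_s=\mathcal N_s(U_s),\qquad \mathcal N_s(V):=s\kappa'(\tau)\,\mathcal N(s\kappa(\tau),V).$$

**Collocation points.** Let $c_0>0$ be a sufficiently small constant. Choose $P_0\subset\Gamma_0$ with fill distance at most $c_0/K$. Choose $P_T\subset[0,1]$ whose image under $\tau\mapsto\arccos(1-2\tau)$ has fill distance at most $c_0/K$ in $[0,\pi]$. Put $\mathring P=P_T\times P_0$, and assume $N:=|\mathring P|\le M^2$.

Chebyshev times and quasi-uniform surface points give $N=O(M)$. An equispaced grid of $CK^2$ times is also admissible.

**Gauss–Newton step.** Given a function $V$, set
$$R(W)=\partial_\tau W-\mathcal N_s(V)-\mathcal N_s'(V)(W-V).$$
Let $\mathrm{GN}_s(V)$ be the network whose output weights $\mathbf c$ minimize
$$\mathcal J(W)=\sum_{\mathring P}|R(W)|^2+\beta^2\sum_{P_0}|W(0,\cdot)-U_0|^2+e^{-2K}|\mathbf c|_2^2, \tag{3.3}$$
where $\beta>0$ is fixed. This is a linear least-squares problem with a unique solution.

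**Algorithm A.**

1. Use the width $M_0=\lceil M^{1/(4m+9)}\rceil$, with its own value of $K$, clock and collocation points. Put $S=M_0^{4m+6}$ and $V=U_0$. For $i=1,\dots,2S$, replace $V$ by $\mathrm{GN}_{\min(i/S,1)}(V)$.
2. Pass to the width $M$, keeping $V$ unchanged as a function of physical time. Replace $V$ by $\mathrm{GN}_1(V)$ a total of $\lceil\log_2M\rceil$ times. Return $U_M(t)=V(\kappa^{-1}(t))$.

If $N$ is proportional to the width, the first stage costs $O(M)$ operations and the second $O(M^3\log M)$. We count exact arithmetic operations and evaluations of elementary functions, of the data and of their derivatives.

### 3.3 RaNN methods for prescribed motion

The method of [1] differs in that its solution network takes the current position $x$ as input. We use the linear clock.

**Algorithm B.**

1. Apply Algorithm A, with $m=1$ and width $M_e$, to the equation $\partial_tX=v(t,X)$. Call the result $\widetilde X$.
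2. Take a network $u_e(\tau,x)$ of width $M$. Collocate the second equation of (3.2) at the points $(\tau,\widetilde X(T\tau,p))$, $(\tau,p)\in\mathring P$, using the normal and curvature of $\widetilde X$ in the ambient formulas for the surface operators. Add the initial and ridge terms of (3.3), and minimize.

Apart from the ridge terms and the specification of the nonlinear solver and collocation points, this is the scheme of [1, Section 4].

## 4 Theoretical analysis

We first study the continuous problem, then the random trial space, and finally the least-squares iteration.

### 4.1 Stability and regularity

We use the classical Schauder theory for linear Petrovskii-parabolic systems $\partial_ty=A(t)y$ of order $2m$ with smooth coefficients [21, Chapter VII]. It transfers to vector bundles over closed manifolds by a partition of unity. Fix $0<\gamma<1$. The map
$$y\mapsto(\partial_ty-Ay,\ y(0))$$
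is an isomorphism from the parabolic Hölder space $C^{2m+\gamma}$ onto the product of the parabolic space $C^\gamma$ and $C^{2m+\gamma}(\Gamma_0)$. Moreover, the evolution operators are uniformly bounded on $C^{2m+\gamma}(\Gamma_0)$.

**Lemma 4.1 (Linear stability with loss of derivatives).** *Let $L=\partial_t-\mathcal N'(t,U(t))$. For smooth $h$ and $t\le T$,*
$$\|h(t)\|_{C(\Gamma_0)}\le C\Big(\|h(0)\|_{C^{2m+3}(\Gamma_0)}+\int_0^t\|Lh\|_{C^{2m+3}(\Gamma_0)}\,dt'\Big).$$

**Proof.** In case (G), differentiate the invariance identity along the flow of a vector field $Z$ on $\Gamma_0$. This gives
$$\mathcal N'(t,U)(dU\,Z)=d(\partial_tU)\,Z. \tag{4.1}$$
Hence $L(dU\,Z)=dU\,\partial_tZ$ for time-dependent $Z$.

Write $h=dU\,Z+y$, with $y$ normal to $U(t)$ in $\mathbb R^{n+l}$. Let $\Pi^\top$ and $\Pi^\perp$ be the tangential and normal projections. Then
$$\Pi^\perp Ly=\Pi^\perp Lh,\qquad dU\,\partial_tZ=\Pi^\top(Lh-Ly).$$
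Identify the normal bundles by parallel transport in $t$. The first equation is then Petrovskii-parabolic, and Duhamel's formula bounds $y$ in $C^{2m+\gamma}(\Gamma_0)$ by the stated right-hand side. Since $\Pi^\top\partial_ty=-(\partial_t\Pi^\top)y$, the second equation contains no time derivative of $y$. Integrating it bounds $Z$.

In case (P), the $X$-component solves a linear ODE, so Gronwall's inequality bounds it in $C^5$. The $u$-component solves a scalar parabolic equation whose source contains two derivatives of the $X$-component. Duhamel's formula applies again. ∎

**Lemma 4.2 (Analyticity in a sector).** *For some $\delta>0$, the solution $U$ extends to a bounded holomorphic function on $S_\delta\times\Gamma^\delta$, where*
$$S_\delta=\{t\in\mathbb C:\ 0<|t|<T+\delta,\ |\arg t|<\delta\}.$$

**Proof.** Call a smooth function $F$ on $[t_0,t_1]\times\Gamma_0$ *sectorial* if, in analytic charts,
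$$|(t-t_0)^i\partial_t^i\partial_p^\alpha F|\le C^{1+i+|\alpha|}\,i!\,\alpha!.$$
By the formulas of Taylor and Cauchy, this means that $F(t_0+\lambda t,p)$ extends boundedly and holomorphically in $(\lambda,p)$ to a neighborhood of $\{1\}\times\Gamma_0$, uniformly in $t$. The class is stable under spatial differentiation and under composition with analytic maps. We treat (G) first.

**Step 1: graph coordinates.** Suppose that $U(t_0)$ is analytic, and use it to identify $\Gamma_0$ with $\Sigma=U(t_0,\Gamma_0)$. Let $\pi$ be the nearest-point projection onto $\Sigma$. There is $\tau_0>0$, independent of $t_0$, such that $\varphi_t=\pi\circ U(t)$ is a diffeomorphism for $t_0\le t\le t_1:=\min(t_0+\tau_0,T)$. Put $G(t)=U(t)\circ\varphi_t^{-1}$, so that $G(t,x)-x$ lies in the normal space $N_x\Sigma$.

For small $a\in\mathbb R^{n+l}$, put $\Phi_a(x)=\pi(x+a)$. For $\lambda\le1$ near $1$, define $y(t,x)\in N_x\Sigma$ by
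$$Y(t,x):=G(t_0+\lambda t,\Phi_a(x))=\Phi_a(x)+\Pi^\perp_{\Phi_a(x)}\,y(t,x),$$
where $\Pi^\perp_x$ projects onto $N_x\Sigma$.

The map $Y$ is a reparametrization of $U(t_0+\lambda t)$. Therefore
$$\partial_tY=\lambda\mathcal N(t_0+\lambda t,Y)\quad\text{modulo }\operatorname{im}dY.$$
The projection $\Pi^\perp_{\Phi_a(x)}$ induces an isomorphism from $N_x\Sigma$ to $\mathbb R^{n+l}/\operatorname{im}dY$. Inverting it gives
$$\partial_ty=\mathcal G(\lambda,a,t,y),\qquad y(0)=0. \tag{4.2}$$
Here $\mathcal G$ is analytic in $\lambda,a,t,x$ and the derivatives of $y$ up to order $2m$. The isomorphism involves at most first derivatives of $y$. So at $(\lambda,a)=(1,0)$, the principal symbol of the linearization is conjugate to the quotient symbol in (G).

**Step 2: dependence on the parameters.** The map $(\lambda,a,y)\mapsto\partial_ty-\mathcal G$ is analytic from $\{y\in C^{2m+\gamma}:y(0)=0\}$ and the parameters into $C^\gamma$, since $C^\gamma$ is a Banach algebra. Its $y$-derivative is invertible by Schauder theory.

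The analytic implicit function theorem gives a bounded holomorphic family of solutions of (4.2) for complex $(\lambda,a)$ near $(1,0)$. By local uniqueness, it contains the real family of Step 1. Evaluating at $(t,x)$ and applying Cauchy's estimates in $(\lambda,a)$ shows that $G$ is sectorial.

**Step 3: return to the flow map.** We have $\partial_t\varphi_t=b(t,\varphi_t)$, where $b=d\pi(G)\,\mathcal N(t,G)$ is sectorial. Thus $\varphi_{t_0+\lambda t}(p)$ solves an ODE whose right-hand side $\lambda b(t_0+\lambda t,\cdot)$ is bounded and holomorphic in $\lambda$ and the state. It therefore depends holomorphically on $(\lambda,p)$, uniformly in $t$. Hence $U=G\circ\varphi$ is sectorial on $[t_0,t_1]$.

Apply this successively with $t_0=0,\tau_0/2,\tau_0,\dots$. Then $U$ is sectorial near $t=0$ and jointly analytic on $(0,T]\times\Gamma_0$, which proves the claim.

In case (P), $X$ solves an analytic ODE and is jointly analytic. Apply Step 2, with $\Sigma=\Gamma_0$, to $y=u(\lambda t,\Phi_a(p))-u(0,\Phi_a(p))$. ∎

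In general $U$ does not extend across $t=0$. It does so approximately, on a disc whose radius determines the convergence rate.

**Lemma 4.3 (Approximate continuation across $t=0$).** *After decreasing $\delta$, the following holds. For each integer $k\ge1$, put $\varrho=ck^{1-2m}$ and $\Omega_k=S_\delta\cup\{|t|<\varrho/2\}$. There is a holomorphic function $\widehat U$ on $\Omega_k\times\Gamma^\delta$ such that $|\widehat U|\le C$ there, and $|\widehat U-U|\le Ce^{-k}$ on $S_\delta\times\Gamma^\delta$. The constants do not depend on $k$.*

**Proof.** **Step 1: time derivatives.** For small $\delta$, Cauchy's estimates keep the spatial $2m$-jets of $U$ close to those attained at real points. So (3.1) holds in the complex domain.

Fix $t_0\in S_\delta$ and a small complex coordinate polydisc $D$. Let $J(t)=\sum_{i\ge1}J_it^i$ be the $2m$-jet of $U(t_0+t)-U(t_0)$. Its components satisfy
$$\partial_tJ^\alpha=\partial_p^\alpha\big[\Psi(t,p,J)\big],\qquad|\alpha|\le2m.$$
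Here $\Psi$ is holomorphic and bounded for $p\in D$ and small $(t,J)$, uniformly in $t_0$.

Put $\|g\|_a=\sup_D|g(p)|\operatorname{dist}(p,\partial D)^a$. These norms decrease in $a$, and
$$\|g_1g_2\|_{a+b}\le\|g_1\|_a\|g_2\|_b,\qquad\|\partial g\|_{a+1}\le e(a+1)\|g\|_a.$$
The second inequality is Cauchy's estimate on a disc of radius $\operatorname{dist}(p,\partial D)/(a+1)$. Writing $[\cdot]_i$ for the coefficient of $t^i$, we obtain
$$\|J_{i+1}\|_{2m(i+1)}\le C(i+1)^{2m-1}\,\big\|[\Psi(t,p,J)]_i\big\|_{2mi}.$$

Let $x_i=\|J_i\|_{2mi}/i!^{\,2m-1}$ and $x(t)=\sum_{i\ge1}x_it^i$. We have $i_1!\cdots i_r!\le i!$ whenever $i_1+\dots+i_r\le i$. Consequently
$$x_{i+1}\le\Big[\frac{C}{(1-Ct)(1-Cx(t))}\Big]_i .$$
So $x$ is majorized by the solution of $\hat x=Ct/((1-Ct)(1-C\hat x))$ with $\hat x(0)=0$, which is analytic at $0$. Thus $x_i\le C^i$. On a smaller domain $S_\delta\times\Gamma^\delta$ this yields
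$$|\partial_t^iU|/i!\le C^{i+1}\,i!^{\,2m-1}. \tag{4.3}$$

**Step 2: gluing.** By (4.3), all time derivatives extend continuously to $t=0$. Let $Q$ be the Taylor polynomial of $U$ at $t=0$ of degree $k-1$. If $c$ is small, then $|Q|\le C$ for $|t|\le\varrho$, and $|U-Q|\le Ce^{-k}$ on the part of this disc in $S_\delta$.

Take a cutoff $\chi(t)$ that equals $1$ for $|t|\le\varrho/2$, vanishes for $|t|\ge\varrho$, and has gradient at most $C/\varrho$. The function $\chi Q+(1-\chi)U$ is defined and bounded on $\Omega_k$. Its $\bar\partial_t$-derivative is at most $Ce^{-k}/\varrho$ and vanishes for $|t|\ge\varrho$. Extend that derivative by zero. Its Cauchy transform is $O(e^{-k})$ and is holomorphic in $p$. Subtracting this transform gives $\widehat U$. ∎

### 4.2 Approximation by random features

We use the Bernstein–Walsh–Siciak theorem [20]: a function holomorphic near a polynomially convex compact set is approximated there by polynomials at a geometric rate. By Baire's theorem, the rate is uniform over bounded holomorphic functions on a fixed neighborhood.

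A real compact set $E$ has arbitrarily small polynomially convex complex neighborhoods. Applying the theorem on one of them, together with Cauchy's estimates, gives the following. If $g$ is holomorphic on a fixed neighborhood of $E$ and $|g|\le e^k$ with $k\ge1$, then some polynomial $P$ satisfies
$$\deg P\le Ck,\qquad|P|_1\le e^{Ck},\qquad\|g-P\|_{C^j(E)}\le C_je^{-k}. \tag{4.4}$$

**Lemma 4.4 (Inverse and sampling estimates).** *Let $g$ be holomorphic on a fixed neighborhood of $\mathcal M$, with $|g|\le e^{bK}$ for a fixed $b\ge1$. If $c_0$ is small enough, then*
$$\|g\|_{C^j(\mathcal M)}\le C_jK^{2j}\big(\|g\|_{C(\mathcal M)}+e^{-K}\big),\qquad \|g\|_{C(\mathcal M)}\le2\max_{\mathring P}|g|+e^{-K}.$$
*The same bounds hold for $g(0,\cdot)$, with $\Gamma_0$ and $P_0$ in place of $\mathcal M$ and $\mathring P$.*

**Proof.** Cover $\mathcal M$ by finitely many analytic coordinate boxes. On each, apply (4.4) and Markov's inequality. This gives the first bound.

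For the second, substitute $\tau=(1-\cos\phi)/2$, so that $g$ is defined on the closed analytic manifold $S^1\times\Gamma_0$. Choose coordinate boxes whose concentric halves cover it. Then (4.4) and Bernstein's interior inequality give
$$|\nabla g|\le CK\big(\|g\|_{C(\mathcal M)}+e^{-K}\big).$$
Every point lies within $Cc_0/K$ of a collocation point, and the bound follows. The proof on $\Gamma_0$ is identical. ∎

The next lemma is a known form of propagation of smallness (compare [18]). We include the proof because we need the dependence on $\eta$.

**Lemma 4.5 (Propagation of smallness).** *Let $F$ be holomorphic and bounded by a fixed constant on a fixed neighborhood of $\Theta$. Suppose that $\sup_\Theta|F|\ge e^{-k}$ with $k\ge1$. If $A\subset\Theta$ has probability at least $\eta\in(0,\frac12]$, then $\sup_A|F|\ge\eta^{Ck}$.*

**Proof.** Normalize so that $|F|\le1$, and replace $A$ by its closure.

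First consider a segment $I$, rescaled to length $1$, such that $F$ is holomorphic within distance $e$ of $I$. Suppose that $|A\cap I|\ge\eta$. Choose $t_1,\dots,t_r\in A\cap I$ with $|t_i-t_j|\ge|i-j|\eta/r$. Lagrange interpolation and Cauchy's estimate give
$$\sup_I|F|\le(2e/\eta)^r\sup_{A\cap I}|F|+e^{-r}.$$
Taking $r=\lceil k\rceil+1$ proves the assertion with $I$ in place of $\Theta$. In particular, a lower bound $e^{-k}$ for the supremum on one half of such a segment gives a lower bound $e^{-Ck}$ on the other half.

Now use polar coordinates at a maximum point of $|F|$ in $\Theta$. Some segment issuing from that point meets $A$ in relative length at least $\eta/\dim\Theta$. Divide it into a fixed number of short equal pieces. Passing from piece to piece, the supremum of $|F|$ is at least $e^{-Ck}$ on each. Apply the first part on a piece where $A$ has relative length at least $\eta/\dim\Theta$. ∎

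**Lemma 4.6 (Features control moments).** *Let $\ell$ be a signed measure of total variation at most $1$ on a fixed compact set, and let $F_\ell(\theta)=\ell(\psi_\theta)$. For every polynomial $P$,*
$$|\ell(P)|\le C^{1+\deg P}\,|P|_1\,\big(\sup\nolimits_\Theta|F_\ell|\big)^{1/2}.$$

**Proof.** Put $\eta=\sup_\Theta|F_\ell|$. The tensor Chebyshev coefficient of $F_\ell$ with index $\mu$ is at most $C\min(\eta,e^{-c|\mu|})\le C\eta^{1/2}e^{-c|\mu|/2}$. Hence $|F_\ell|\le C\eta^{1/2}$ on a fixed complex neighborhood of $\Theta$.

Write $\tanh x=\sum a_ix^i$. The partial fraction expansion of $\tanh$ gives $|a_i|\ge2(2/\pi)^{i+1}$ for odd $i$. The coefficient of $w^\alpha$ in $F_\ell(w,B)$ is
$$a_{|\alpha|}\frac{|\alpha|!}{\alpha!}\,\ell\big((z-B)^\alpha\big).$$
So $|\ell((z-B)^\alpha)|\le C^{1+|\alpha|}\eta^{1/2}$ for odd $|\alpha|$ and for $B$ in a complex ball about the center $B_0$ of $\widetilde D$. One differentiation in $B$ gives the same bound at $B_0$ for even $|\alpha|$. Finally, expand $P$ about $B_0$. ∎

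**Theorem 4.7 (Approximation at the intrinsic dimension).** *Let $E\subset\mathbb R^{1+n}$ be the image of $\mathcal M$ under an injective analytic map, and let $\Omega$ be a complex neighborhood of $E$. With probability at least $1-e^{-cM}$, the following holds. For every holomorphic $g$ on $\Omega$ with $|g|\le e^{cK}$, there is a network $W$ with*
$$|\mathbf c|_1\le e^{K/2},\qquad\|W-\operatorname{Re}g\|_{C(E)}\le e^{-cK}.$$

**Proof.** **Step 1: a finite-dimensional model.** Fix a small $a>0$. In each coordinate box of $\mathcal M$, truncate the Chebyshev expansion of the pulled-back feature at degree $aK$. Glue the results with a partition of unity. We obtain functions $g_1,\dots,g_r\in C(E)$, with $r\le Ca^{d+1}M$, and a continuous map $b:\Theta\to\mathbb R^r$ such that
$$\Big\|\psi_\theta-\sum_ib_i(\theta)g_i\Big\|_{C(E)}\le e^{-c_1K}.$$

Half-spaces in $\mathbb R^r$ have VC dimension $r+1$. By the $\varepsilon$-net theorem [19], the points $b(\theta_j)$ meet every half-space of probability greater than $1/4$, except with probability at most
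$$2\big(2eM/(r+1)\big)^{r+1}2^{-M/8}.$$
For small $a$ this is at most $e^{-cM}$. We work on the complementary event.

**Step 2: from the samples to all parameters.** Suppose that $\|\ell\|\le1$ and $\max_j|F_\ell(\theta_j)|\le e^{-K/4}$. The two half-spaces
$$\pm\sum_ib_i\,\ell(g_i)>e^{-K/4}+e^{-c_1K}$$
contain no sample. Therefore $|F_\ell|\le e^{-K/4}+2e^{-c_1K}$ on a set of probability at least $1/2$. Lemmas 4.5 and 4.6 give
$$|\ell(P)|\le C^{1+\deg P}|P|_1e^{-c_2K}\quad\text{for all polynomials }P. \tag{4.5}$$

**Step 3: duality.** Apply (4.4) with $k=c_3K$, and take real parts of the coefficients. If $c_3$ is small, the resulting $P$ satisfies $\|P\|_{C(E)}\le e^{K/4}$, and the right-hand side of (4.5) is at most $e^{-c_2K/2}$.

By the Hahn–Banach theorem, the distance from $P$ to the networks with $|\mathbf c|_1\le e^{K/2}$ equals
$$\sup_{\|\ell\|\le1}\Big(\ell(P)-e^{K/2}\max_j|F_\ell(\theta_j)|\Big).$$
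The expression is nonpositive unless $\ell$ is as in Step 2. In that case it is at most $e^{-c_2K/2}$. ∎

**Corollary 4.8 (Consistency).** *With probability at least $1-e^{-cM}$, for every $s\in[0,1]$ there is a network $W_s^*$ with*
$$|\mathbf c^*|_1\le Ce^{K/2},\qquad\|W_s^*-U_s\|_{C^{2m}(\mathcal M)}\le\varepsilon, \tag{4.6}$$
*where $\varepsilon=e^{-c\Lambda(K)}$.*

**Proof.** Let $k\le K$. We claim that $\kappa$ maps the ellipse $\{\sin^2(\phi/2):|\operatorname{Im}\phi|\le\omega\}$ into $\Omega_k$, where $\omega=c\sqrt\varrho$ for the linear clock and $\omega=c/\log K$ for the logarithmic clock.

For the linear clock, we have $|\operatorname{Im}\sin(\phi/2)|\le\omega$ and $|\tau|\le1+\omega^2$. So either $|T\tau|<\varrho/2$ or $|\arg\tau|\le C\omega/\sqrt\varrho<\delta$.

For the logarithmic clock, $\zeta=2m\tau\log K$ lies within a small fixed distance of $[0,2m\log K]$. If $\operatorname{Re}\zeta\le1$, then $|\kappa|\le CK^{-2m}<\varrho/2$. Otherwise $|\arg(e^\zeta-1)|<\delta$ and $|\kappa|<T+\delta$. This proves the claim.

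Since $\Omega_k$ is star-shaped about $0$, the function $\widehat U(s\kappa(\tau),p)$ is holomorphic and bounded on the ellipse times $\Gamma^\delta$. Let $g_s$ be its Chebyshev series in $\tau$, truncated at degree $J=\lfloor c_4K\rfloor$. Then $|g_s|\le e^{CJ}$ on a fixed neighborhood of $\mathcal M$, and
$$\|g_s-U_s\|_{C(\mathcal M)}\le Ce^{-k}+C\omega^{-1}e^{-J\omega}.$$
For either clock, the choice $k=\lfloor c_5\Lambda(K)\rfloor$ with $c_5$ small gives $J\omega\ge k$.

If $c_4$ is small, Theorem 4.7 applies to $g_s$ and proves (4.6) in the maximum norm. By Lemma 4.4 and the smoothness of $U$, the $C^{4m}$ norm of the error is at most a power of $K$. Interpolation gives (4.6), with a smaller $c$. ∎

### 4.3 Discrete stability and convergence

Put $L_s=\partial_\tau-\mathcal N_s'(U_s)$ and $\|h\|_*=\max_\tau\|h(\tau)\|_{C^{2m}(\Gamma_0)}$. For networks, the derivatives lost in Lemma 4.1 cost only a power of $K$.

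**Lemma 4.9 (Discrete stability).** *Let $h$ be holomorphic on a fixed neighborhood of $\mathcal M$, with $|h|\le e^{2K}$. Uniformly in $0<s\le1$,*
$$\|h\|_*\le CK^{8m+6}\Big(\max_{\mathring P}|L_sh|+\max_{P_0}|h(0,\cdot)|+e^{-K}\Big).$$

**Proof.** Put $j=2m+3$, and let $\mathcal R$ denote the bracket. Substituting $t=s\kappa(\tau)$ in Lemma 4.1 gives
$$\|h\|_{C(\mathcal M)}\le C\big(\|h(0)\|_{C^j}+\|L_sh\|_{C^j(\mathcal M)}\big).$$

In ambient derivatives, $L_s=\partial_\tau-\sum_{|\alpha|\le2m}a_\alpha\partial_p^\alpha$. The coefficients extend smoothly to a box, with each derivative bounded by a power of $\log K$. By Jackson's theorem, polynomials of degree at most $K$ approximate them in $C^j$ with error $K^{-A}$, for any fixed $A$.

Let $\widetilde L$ be the operator with these polynomial coefficients. Then $\widetilde Lh$ is holomorphic and bounded by $e^{CK}$ on a fixed neighborhood of $\mathcal M$. Apply Lemma 4.4 to $\widetilde Lh$ and $h(0,\cdot)$, and then to $h$:
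$$\begin{aligned}\|h\|_{C(\mathcal M)}&\le CK^{2j}\mathcal R+CK^{2j-A}\|h\|_{C^{j+2m}(\mathcal M)}\\&\le CK^{2j}\mathcal R+CK^{4j+4m-A}\big(\|h\|_{C(\mathcal M)}+e^{-K}\big).\end{aligned}$$
For $A=4j+4m+1$, the last term is absorbed. One more use of Lemma 4.4 contributes the factor $K^{4m}$. ∎

**Lemma 4.10 (One Gauss–Newton step).** *Put $q=8m+d+10$. Suppose that (4.6) holds with $e^{-K/2}\le\varepsilon\le K^{-3q}$. If $\sigma:=\|V-U_s\|_*\le K^{-q}$, then $\mathrm{GN}_s(V)$ is defined and*
$$\|\mathrm{GN}_s(V)-U_s\|_*\le K^q(\sigma^2+\varepsilon).$$

**Proof.** The jets of $V$ are close to those of $U_s$, so they lie in the domain of $\mathcal N$. Since $\kappa'\le K$, Taylor's formula gives, pointwise and for every $W$,
$$|R(W)-L_s(W-U_s)|\le CK\big(\sigma^2+\sigma\|W-U_s\|_*\big). \tag{4.7}$$
Let $W=\mathrm{GN}_s(V)$. By (4.6), (4.7) and $\sqrt N\le K^{d+1}$,
$$\mathcal J(W)^{1/2}\le\mathcal J(W_s^*)^{1/2}\le CK^{d+2}(\sigma^2+\varepsilon)\le1.$$
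The ridge term gives $|\mathbf c|_2\le e^K$. Hence $h=W-W_s^*$ is bounded by $e^{2K}$ on a fixed complex neighborhood of $\mathcal M$. The other two terms of $\mathcal J$, together with (4.7), give
$$\max_{\mathring P}|L_sh|+\max_{P_0}|h(0,\cdot)|\le CK^{d+2}(\sigma^2+\varepsilon)+CK\sigma\|h\|_*.$$
Insert this in Lemma 4.9 and absorb the term $CK^{8m+7}\sigma\|h\|_*$. We get $\|h\|_*\le CK^{8m+d+8}(\sigma^2+\varepsilon)$, and the claim follows from (4.6). ∎

**Theorem 4.11 (Convergence for coupled evolution).** *Assume (G) or (P), and use either clock. With probability at least $1-\exp(-cM^{1/(4m+9)})$, every step of Algorithm A is defined and*
$$\max_{0\le t\le T}\|U_M(t)-U(t)\|_{C^{2m}(\Gamma_0)}\le\exp\!\big(-c\,\Lambda(M^{1/(d+1)})\big).$$
*With the logarithmic clock and $N=O(M)$, accuracy $\epsilon$ costs $(\log(1/\epsilon))^{3(d+1)+o(1)}$ operations.*

**Proof.** Work on the event of Corollary 4.8 for both widths.

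**Step 1: continuation at width $M_0$.** In this step, $K$ and $\varepsilon$ refer to $M_0$. Since $(4m+6)(d+1)\ge q+1$, we have $S\ge K^{q+1}$.

Let $\sigma_i$ be the distance in $\|\cdot\|_*$ from the $i$-th iterate to $U_{\min(i/S,1)}$. Then $\sigma_0=0$. Also $\|U_s-U_{s'}\|_*\le C|s-s'|$. If $\sigma_{i-1}\le K^{-q-1}$, Lemma 4.10 gives
$$\sigma_i\le K^q\big((CK^{-q-1})^2+\varepsilon\big)\le K^{-q-1}.$$
So this bound holds for all $i$.

For $i>S$ the parameter $s$ no longer changes, and $\sigma_i\le\sigma_{i-1}/K+K^q\varepsilon$. Hence $\sigma_{2S}\le K^{-S}+2K^q\varepsilon$. This decays faster than every power of $M_0$, and therefore of $M$.

**Step 2: quadratic convergence at width $M$.** Now $K$ and $\varepsilon$ refer to $M$. Let $x_i$ be $K^q$ times the error after $i$ steps. Step 1 gives $x_0\le1/4$, and Lemma 4.10 gives $x_i\le x_{i-1}^2+K^{2q}\varepsilon$. By induction,
$$x_i\le\max\big(2^{-1-2^i},\,2K^{2q}\varepsilon\big).$$
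For $2^i\ge M$, the error is therefore at most $2K^q\varepsilon$. Decreasing $c$ absorbs the power of $K$.

For the cost, take $K$ of order $\log(1/\epsilon)\log\log(1/\epsilon)$ in the bound $O(M^3\log M)$. ∎

**Theorem 4.12 (Convergence of the two-stage method).** *Assume (P), and let $M_e\ge C_1M$ with $C_1$ sufficiently large. With probability at least $1-\exp(-cM^{1/13})$, the output of Algorithm B satisfies*
$$\max_t\|\widetilde X(t)-X(t)\|_{C^2(\Gamma_0)}\le e^{-3K},$$
$$\max_{t,p}\big|u_e\big(t/T,\widetilde X(t,p)\big)-u(t,p)\big|\le\exp\!\big(-cM^{\frac{2}{3(d+1)}}\big).$$

**Proof.** **Step 1: the flow map.** The functions $X(sT\tau,p)$ are holomorphic and uniformly bounded on a fixed neighborhood of $\mathcal M$. Theorem 4.7 and Lemma 4.4 give (4.6) for them, with $\varepsilon=\exp(-cM_e^{1/(d+1)})$. The proof of Theorem 4.11 then gives the first bound, provided $C_1$ is large.

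**Step 2: a comparison network.** Let $E=\{(\tau,X(T\tau,p)):(\tau,p)\in\mathcal M\}$. The inverse flow of $v$ is holomorphic near $E$. Compose it with the $u$-component of the function $g_1$ from the proof of Corollary 4.8, and apply Theorem 4.7 on $E$.

After interpolation as in that proof, we obtain a network $u^*$ with $|\mathbf c^*|_1\le e^{K/2}$. Its pullback by $X$ is within $\varepsilon=\exp(-cK^{2/3})$ of $u$ in $C^2(\mathcal M)$.

**Step 3: the learned geometry.** The entries of the collocation matrix and of the right-hand side are Lipschitz functions of position, normal and curvature. By Step 1, they differ from their values on the exact surface by at most $Ce^{-3K}$.

Comparison with $u^*$ bounds the square root of the minimal loss by $CM\varepsilon\le1$. So the weights of $u_e$ satisfy $|\mathbf c|_2\le e^K$. Its collocation residuals on the exact surface are then at most $CM\varepsilon+C\sqrt M\,e^{-2K}$.

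Let $h$ be the pullback of $u_e-u^*$ by $X$. Lemma 4.9, applied to $(0,h)$ with $s=1$, gives $\|h\|_*\le K^C\varepsilon$. Finally, replacing $X$ by $\widetilde X$ in the argument of $u_e$ changes its value by at most $C\sqrt M\,e^{-2K}$. ∎

**Remark (Smooth data).** Keep $\Gamma_0$ analytic, but let $U_0$, including the initial embedding in case (G), be only $C^\infty$. Jackson's theorem and Theorem 4.7 then give (4.6) with $\varepsilon=O(K^{-a})$ for every $a$. Lemmas 4.1, 4.9 and 4.10 use only the smoothness of $U$. So Algorithm A still converges faster than every power of $M$.

### 4.4 Sharpness of the rates

**Theorem 4.13 (Lower bounds).** *Consider (P) with $v=0$ on any analytic hypersurface $\Gamma_0$.*

*(a) There is an analytic initial value such that, for $f=0$ and with probability at least $1-M^{-2}$, every network $W$ of width $M$ satisfies*
$$\max_{\mathcal M}|W(\tau,p)-u(T\tau,p)|\ge\exp\!\big(-C(K\log M)^{2/3}\big).$$

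*(b) For every $M$-dimensional space of continuous functions on $[0,T]\times\Gamma_0$, there are an initial value and a source, both bounded by $1$ on a fixed complex neighborhood, whose solution has distance at least $e^{-CK}$ from that space.*

**Proof.** The surface $\Gamma_0$ contains a graph over a cube in some coordinate $d$-plane. Let $\mathcal P$ be the space of polynomials in $\tau$ and these $d$ coordinates, of degree at most $\lceil K\rceil$ in each variable. Then $\dim\mathcal P>M$. With normalized measure on $\mathcal M$, a Legendre expansion shows that
$$|P|_1\le e^{CK}\|P\|_{L^2(\mathcal M)}\qquad(P\in\mathcal P).$$

For (b), identify $t$ with $T\tau$, and choose $P\in\mathcal P$ of norm $1$ orthogonal to the given space. The function $u=e^{-C'K}P$ solves the heat equation with data bounded by $1$, provided $C'$ is large. Its distance from the space is at least $e^{-C'K}$. We turn to (a).

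**Step 1: bounded networks have controlled weights.** Fix $j$, and condition on all features except the $j$-th. Choose $P\in\mathcal P$ of norm $1$ orthogonal to those features, and put $\ell=\langle P,\cdot\rangle$.

Since $\ell(P)=1$, Lemma 4.6 gives $\sup_\Theta|F_\ell|\ge e^{-CK}$. By Lemma 4.5, $|F_\ell(\theta_j)|\ge e^{-CK\log M}$ with probability at least $1-M^{-3}$. This bounds from below the $L^2$ distance of $\psi_{\theta_j}$ from the span of the other features. By a union bound, with probability at least $1-M^{-2}$,
$$\max_j|c_j|\le e^{CK\log M}\|W\|_{C(\mathcal M)}\quad\text{for all networks }W. \tag{4.8}$$

**Step 2: the initial layer.** Let $\phi_i$ be orthonormal eigenfunctions of $-\Delta_{\Gamma_0}$, with eigenvalues $\lambda_i$. The function $u_0=\sum_ie^{-\sqrt{\lambda_i}}\phi_i$ is analytic, because its coefficients decay exponentially in $\sqrt{\lambda_i}$ [22].

We may assume that the error of $W$ is at most $1$. By (4.8), each function $\tau\mapsto\langle W(\tau),\phi_i\rangle$ is then bounded by $e^{CK\log M}$ on a fixed ellipse. For $J=\lceil C'K\log M\rceil$ with $C'$ large, its $J$-th Chebyshev coefficient is at most $e^{-cJ}$.

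By Weyl's law, there is an eigenvalue $\lambda_i\in[J^{4/3},2J^{4/3}]$. Put $b=\lambda_iT/2$. The $J$-th Chebyshev coefficient of $\langle u(T\tau),\phi_i\rangle$ has modulus $2e^{-\sqrt{\lambda_i}}e^{-b}I_J(b)$, where $I_J$ is the modified Bessel function. Keep only the term $r=\lfloor b/2\rfloor$ of its power series. Stirling's formula gives
$$e^{-b}I_J(b)\ge e^{-b}\frac{(b/2)^{2r+J}}{r!\,(r+J)!}\ge\frac cb\Big(1+\frac{2J}b\Big)^{-J}\ge\frac cb\,e^{-2J^2/b}.$$
The exact coefficient is therefore at least $e^{-CJ^{2/3}}$, while that of the network is at most $e^{-cJ}$. Their difference is at most a constant times the maximum error. ∎

## 5 Summary

We proved that the flow-map RaNN method converges exponentially in a power of the width. The result covers prescribed motion and all analytic parabolic geometric laws, on any compact time interval on which the solution stays smooth and embedded. The hidden parameters come from a fixed distribution, and the nonlinear solver is part of the analysis. For second-order problems on two-dimensional surfaces, the usual time input has the sharp exponent $2/9$. A logarithmic input reaches the optimal exponent $1/3$, up to a logarithm.

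The estimates are asymptotic and assume exact arithmetic. The output weights may be as large as $e^K$, so fixed precision will limit the attainable accuracy, and we have not tested the methods numerically. The constants may deteriorate as $T$ approaches a singular time. Quantifying this dependence, and treating coupled systems whose equations have different orders, remain open.
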